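\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assp}{Assumption}
\newcommand{\mA}{\mathcal A}
\newcommand{\tA}{\tilde{\mathcal A}}
\newcommand{\mO}{\mathcal O}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rem}{\operatorname{Rem}}

\title{Contraction-Expansion Inference in Linear Models\\ When the Expanded Model Misses Many Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of contraction and expansion (MOCE) of Wang, Zhou, Tang and Song gives asymptotically normal estimators in sparse regression when an expanded model captures essentially all signals. Later theory tolerates $o(\sqrt n/\log p)$ missed signals of size $\sqrt{\log p/n}$. We determine, up to logarithmic factors, which configurations of up to $n^{2/3-\kappa}$ missed signals can be tolerated, for any $\kappa>0$ and $p$ polynomial in $n$. The signs are arbitrary, the design covariance is unknown, and its inverse need not be sparse. The answer is the value of a convex program for a single normal observation. When this value is below $\sqrt n$, a new estimator is root-$n$ consistent and jointly asymptotically normal. When it is above $\sqrt n$, no estimator is uniformly root-$n$ consistent. In particular, root-$n$ inference can be possible although every selection rule misses almost all of the signals, whose number far exceeds $\sqrt n$.
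\end{abstract}

\section{Introduction}
Suppose that a response vector and an $n\times p$ design matrix are related by
\begin{equation}\label{model}
y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $p\ge n$, $\sigma$ is unknown, and $\beta^*$ has support $\mA$ of size at most $a$. Our goal is joint inference on contrasts $d^T\beta^*$.

The debiased LASSO \cite{ZZ,vdG,JM14} achieves this under the super-sparsity condition $a=o(\sqrt n/\log p)$. Cai and Guo \cite{CG} showed that the condition cannot be relaxed in general. It can be relaxed when the design covariance is known, or when the relevant row of its inverse is very sparse \cite{JM18,BZ}. Recent minimax results treat general loadings \cite{XH} and dense models with $p\asymp n$ \cite{Lu}.

A second line of work uses the strength of the signals. Wang, Zhou, Tang and Song \cite{MOCE} enlarge a selected model to an expanded model $\tA$. Their Theorem 5.1 gives asymptotic normality for $a=o(n/\log p)$. Its proof treats $\tA$ as fixed and rests on their Assumption 3, which yields
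\begin{equation}\label{leak}
\|\beta^*_{\tA^c}\|_2=o(n^{-1/2}).
\end{equation}
Li, Zheng, Zhou and Zhu \cite{HOT} replace this by $\|\beta^*_{\tA^c}\|_1=o(1/\sqrt{\log p})$. Under an irrepresentable condition, Li \cite{Li} allows $o(\sqrt n/\log p)$ weak signals. To our knowledge, these are the weakest requirements of this kind. In all of them, the signals that cannot be found must be super-sparse.

This is not necessary. The missed signals enter the bias through a linear form $\sum_jc_j\beta_j^*$ with known coefficients. Such a sum can be estimated accurately even when its nonzero terms cannot be located. We estimate it by applying one function $f$ to the $z$-statistic of every omitted variable. Selection corresponds to $f(x)=x\one\{|x|>\tau\}$, and better choices are reweighted or oscillating.

The paper makes four contributions. (i) It replaces \eqref{leak} by a condition on a \emph{leakage index} $T$. The condition allows polynomially more than $\sqrt n$ missed signals (Theorem \ref{thm.normal}). (ii) It shows that this condition is necessary up to logarithmic factors (Theorem \ref{thm.lower}). (iii) It evaluates the condition in two cases (Proposition \ref{prop.explicit}). For example, if $p=n^{1+\alpha}$ with $\alpha\le1/3$, the exact threshold for signals of a common size is $\sigma\sqrt{\log(p/n)/n}$. Selecting even a positive fraction of them requires size $\sigma\sqrt{2\log(p/n)/n}$. (iv) It gives a data-driven procedure for $a=o(n/\log p)$ that assumes nothing about the outcome of selection (Corollary \ref{coro}).

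Compared with \cite{MOCE}, we assume that $p$ is polynomial in $n$ and ask more of the design. Our design conditions hold for Gaussian designs with any well-conditioned covariance.

Sections 2 and 3 give notation and design conditions. Section 4 describes the method, Section 5 contains the main results, and Section 6 discusses limitations. Longer technical proofs are in the Appendices.

\section{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $S=X^TX/n$ and $\ell=\log p$. The projection onto the columns indexed by $J$ is $P_J$, and $P_J^\perp=I-P_J$. Constants $C_0\ge1$, $M\ge 1$ and $\kappa\in(0,1/6)$ are fixed, $n\le p\le n^{C_0}$, and $n$ is large. The letter $C$ denotes constants depending only on fixed parameters. A quantity is \emph{negligible} if it is $O(p^{-c})$ for every $c$.

The expanded model $\tA$ is nonrandom or computed from independent data. Its size is $\tilde a\le n/2$, and it contains the supports of the contrasts of interest. Put
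\[
\mO=\tA^c,\quad n_*=n-\tilde a,\quad s=\lceil n/\ell^2\rceil,\quad t=\sqrt{n_*}-\ell,\quad \theta_j=\sqrt{n_*}\,\beta_j^*/\sigma .
\]
The set of missed signals is $\mD=\mA\cap\mO$. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\E_\mu f$ and $\Var_\mu f$ for the mean and variance of $f(Y)$ when $Y\sim N(\mu,1)$.

\section{Preliminary Results}
We use two conditions on the design. The first is a sparse eigenvalue condition.

\begin{assp}\label{a1}
For every $J\subseteq\mO$ with $|J|\le s$, the submatrix of $S$ indexed by $\tA\cup J$ has eigenvalues in $[1/M,M]$.
\end{assp}

Let $d$ be a unit vector supported on $\tA$ and let $\lambda=2M/\sqrt s$. Define the score $w$ as the vector of least norm such that
\begin{equation}\label{w}
X_{\tA}^Tw/n=d_{\tA},\qquad \|X_{\mO}^Tw/n\|_\infty\le\lambda .
\end{equation}
This combines the program of \cite{ZZ,JM14} with the exact orthogonalization of \cite{HOT}.

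\begin{lemma}\label{lem.w}
Under Assumption \ref{a1}, $w$ exists and $1/M\le\|w\|^2/n\le M$.
\end{lemma}
\begin{proof}
Let $u$ minimize $\frac12u^TSu-d^Tu+\lambda\|u_\mO\|_1$ subject to $\|u_\mO\|_0\le s$. Optimality under rescaling gives $u^TSu\le d^Tu\le(Mu^TSu)^{1/2}$, so $u^TSu\le M$. On the support $J$ of $u_\mO$ we have $|(Su)_j|=\lambda$. Hence $\lambda^2|J|\le Mu^TSu\le M^2$, that is, $|J|\le s/4$. Every single coordinate can therefore be varied freely, and the optimality conditions say that $Xu$ satisfies \eqref{w}. This gives existence and the upper bound. The lower bound follows from $1=\|X_{\tA}^Tw\|/n\le\sqrt{M/n}\,\|w\|$.
\end{proof}

The second condition provides a $z$-statistic for each omitted variable. It is a blockwise form of approximate orthogonality, in the spirit of \cite{MZ}.

\begin{assp}\label{a2}
There is a matrix $Z=(z_j)_{j\in\mO}$ with $Z^TX_{\tA}=0$, $\|z_j\|\le1$ and $z_j^TX_j=t$, such that for all $J\subseteq\mO$ with $|J|\le s$,
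\[
\|Z_J\|^2\le M,\qquad \|Z_J^TX_J-tI\|\le M\sqrt{|J|\ell}.
\]
\end{assp}

These constraints are convex and involve only $X$. We take the solution of least Frobenius norm.

\begin{lemma}\label{lem.gauss}
Let the rows of $X$ be independent $N(0,\Sigma)$, where $\Sigma$ has eigenvalues in $[1/M_0,M_0]$ and $(\Sigma^{-1})_{jj}\le1$ for $j\in\mO$. For some $M$ depending only on $M_0$, Assumptions \ref{a1} and \ref{a2} hold with probability tending to one.
\end{lemma}

The proof is in Appendix A.1. The bound on $(\Sigma^{-1})_{jj}$ only fixes the unit of signal strength, since it can be met by rescaling $X$.

\section{Method}
\subsection{The leakage index}
A \emph{profile} is an even function $\omega$ on $\mathbb R$ that is constant on $[\ell,\infty)$, has $\ell$-Lipschitz logarithm, and satisfies
\[
n^{1/3}\le\omega\le k:=\max\omega\le n^{2/3-\kappa}.
\]
Its value $\omega(\mu)$ is the number of missed signals of standardized size $\mu$ that we wish to tolerate. The next condition replaces \eqref{leak}.

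\begin{assp}\label{a3}
$\sum_{j\in\mD}1/\omega(\theta_j)\le1$ and $\sum_{j\in\mD}\theta_j^2\le k\ell^8$.
\end{assp}

It implies $|\mD|\le k$, and it does not restrict signs or positions. The \emph{leakage index} of the profile is
\begin{equation}\label{T}
T=\inf_f\Big[\Big\{p\,\E_0f^2+\sup_{|\mu|\le\ell^4}\omega(\mu)\E_\mu f^2\Big\}^{1/2}+\sup_{|\mu|\le\ell^4}\omega(\mu)\,|\E_\mu f-\mu|\Big],
\end{equation}
where $f$ ranges over bounded measurable functions. Put $\bar T=T+\sqrt k\,\ell^4$. Taking $f=0$ shows that $T\le k\ell^4$.

The $z$-statistics are biased, and there may be many more of them than observations. A near-minimizer of \eqref{T} must therefore be modified to behave well on the whole line and to be very flat at zero.

\begin{lemma}\label{lem.f}
Fix an integer $K\ge1$ and suppose $\bar T\le\sqrt p\,\ell^{-4K}$. There is a function $f$, with $F(\mu)=\E_\mu f$, such that
\begin{enumerate}
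\item[(i)] $\omega(\mu)|F(\mu)-\mu|\le C\bar T$ and $\omega(\mu)\Var_\mu f\le C\bar T^2$ for all $\mu\in\mathbb R$;
\item[(ii)] $p\,\E_\mu f^2\le C\ell^{8K}\bar T^2$ for $|\mu|\le1/\ell$;
\item[(iii)] $|F^{(i)}(\mu)|\le C(p^{-3}+|\mu|^{K-i})$ for $0\le i<K$ and $|\mu|\le1/\ell$.
\end{enumerate}
\end{lemma}

The construction is in Appendix A.2. From now on,
\[
K_0=\lceil2C_0\rceil+1,\qquad K=K_0+\lceil6C_0/\kappa\rceil .
\]

\subsection{The estimator}
Let $\tilde\sigma^2=\|P_{\tA}^\perp y\|^2/n_*$. Following Le Cam's discretization device, let $\log\hat\sigma$ be the largest integer multiple of $n^{-1/3}$ not exceeding $\log\tilde\sigma-n^{-1/3}$. Draw independent standard normal variables $\xi_j$, which serve to equalize variances. With $f$ from Lemma \ref{lem.f}, set
\[
Y_j=z_j^Ty/\hat\sigma+(1-\|z_j\|^2)^{1/2}\xi_j,\qquad \hat\beta_j=\hat\sigma f(Y_j)/t,\qquad j\in\mO .
\]
The estimator of $d^T\beta^*$ is
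\begin{equation}\label{est}
\hat\psi=w^T(y-X_\mO\hat\beta_\mO)/n .
\end{equation}
The choice $f=0$ would give an estimator of the type studied in \cite{HOT}.

\section{Main results}
\subsection{Asymptotic normality}
\begin{thm}\label{thm.normal}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $T=o(\sqrt n/\ell^{4K+1})$, so that
\[
\rho_n:=\ell^{4K+1}\bar T/\sqrt n+\ell^6n^{-\kappa}\to0 .
\]
Let $d_1,\dots,d_m$ be unit vectors supported on $\tA$, with scores $w_i$ and estimators $\hat\psi_i$. Then, uniformly in $X$, $\beta^*$ and $\sigma$,
\[
\sqrt n(\hat\psi_i-d_i^T\beta^*)=\frac{w_i^T\epsilon}{\sqrt n}+\sigma\Rem_i,\qquad \sum_{i=1}^m\Rem_i^2=O_p(m\rho_n^2).
\]
The leading terms are jointly Gaussian with covariances $\sigma^2w_i^Tw_{i'}/n$. In particular,
\[
n(\hat\psi_i-d_i^T\beta^*)/(\hat\sigma\|w_i\|)\to N(0,1)\quad\text{in distribution}.
\]
\end{thm}

\begin{proof}
\emph{Step 1: reduction.} Since $|\mD|\le k\le s$, we have $\|P_{\tA}^\perp X\beta^*\|^2\le C\sigma^2k\ell^8$. Hence
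\[
\tilde\sigma^2/\sigma^2=1+O_p(n^{-1/2}+k\ell^8/n)=1+o_p(n^{-1/3}).
\]
With probability tending to one, $\varrho=\sigma/\hat\sigma$ thus lies in $[1,\exp(3n^{-1/3})]$. At most four grid values are possible there, so it suffices to bound the remainder with $\hat\sigma$ fixed at one of them.

Put $\theta_j'=t\beta_j^*/\hat\sigma=\theta_j\{1+O(n^{-1/3})\}$. By \eqref{w} and \eqref{est}, the remainder for one contrast is
\begin{equation}\label{rem}
\Rem=-\varrho^{-1}\sum_{j\in\mO}c_j\{f(Y_j)-\theta_j'\},\qquad c_j=\frac{w^TX_j}{t\sqrt n},\quad |c_j|\le\frac{C\ell}{\sqrt n}.
\end{equation}
Let $R$ be the correlation matrix $Z^TZ+\operatorname{diag}(1-\|z_j\|^2)$. The vector $Y$ has the law of $\mu+N$, where
\[
\mu=\theta'+\Delta,\qquad \Delta=(Z^TX_\mO-tI)\beta^*_\mO/\hat\sigma+N',
\]
and $N\sim N(0,R)$ is independent of $N'\sim N(0,(\varrho^2-1)Z^TZ)$. With probability tending to one, $\|N'\|_\infty\le\ell n^{-1/6}$. We condition on such an $N'$. This event does not depend on the contrast.

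\emph{Step 2: distortion of the means.} Let $|J|\le k$. Assumption \ref{a2} applied to $J\cup\mD$ gives
\begin{equation}\label{dist}
\|(\Delta-N')_J\|\le Ck\ell^5/\sqrt n,\qquad\text{and so}\qquad \|\Delta_J\|_1\le C\ell^5n^{1/2-\kappa}.
\end{equation}
Let $\mE=\{j:|\Delta_j|>n^{-\kappa/2}\}$. By \eqref{dist}, a subset of $\mE$ of size at most $k$ has size at most $Cn^\kappa k^2\ell^{10}/n=o(n^{1/3})$. Therefore $|\mE|\le n^{1/3}\le\min\omega$.

For $j\in\mD\setminus\mE$, the numbers $\min(|\mu_j|,\ell)$ and $\min(|\theta_j|,\ell)$ differ by at most $1/\ell$. Thus $\omega(\mu_j)\ge\omega(\theta_j)/e$. With $\mathcal F=\mD\cup\mE$ we obtain
\begin{equation}\label{budget}
\sum_{j\in\mathcal F}1/\omega(\mu_j)\le e+1 .
\end{equation}
For $j\notin\mathcal F$ we have $|\mu_j|\le n^{-\kappa/2}$. Lemma \ref{lem.f}(iii) and the choice of $K$ then give
\begin{equation}\label{flat}
|F^{(i)}(\mu_j)|\le Cp^{-3},\qquad 0\le i<K_0,\ j\notin\mathcal F.
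\end{equation}

\emph{Step 3: bias.} By Lemma \ref{lem.f}(i) and \eqref{dist}--\eqref{flat},
\[
\sum_{j\in\mO}|F(\mu_j)-\theta'_j|\le\sum_{j\in\mathcal F}\{|F(\mu_j)-\mu_j|+|\Delta_j|\}+Cp^{-2}\le C\bar T+C\ell^5n^{1/2-\kappa}.
\]

\emph{Step 4: variance.} Mehler's formula states that
\[
\operatorname{Cov}\{f(Y_j),f(Y_l)\}=\sum_{i\ge1}F^{(i)}(\mu_j)F^{(i)}(\mu_l)R_{jl}^i/i! .
\]
Since $|\mathcal F|\le s$, we have $\|R_{\mathcal F\mathcal F}\|\le M+1$. By Schur's inequality, every entrywise power of this correlation matrix obeys the same bound. Lemma \ref{lem.f}(i) and \eqref{budget} give
\[
\Var\sum_{j\in\mathcal F}c_jf(Y_j)\le(M+1)\|c\|_\infty^2\sum_{j\in\mathcal F}\Var_{\mu_j}f\le C\|c\|_\infty^2\bar T^2 .
\]
In each row of $R$, the squares of the $s$ largest off-diagonal entries sum to at most $M$. The other off-diagonal entries are therefore at most $\sqrt{M/s}$ in absolute value. For $i\ge K_0$ it follows that
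\[
\sum_l|R_{jl}|^i\le1+M+p(M/s)^{K_0/2}\le M+2,
\]
which bounds the norm of the $i$th entrywise power. Using \eqref{flat} for $i<K_0$ and Lemma \ref{lem.f}(ii) for the other terms, we get
\[
\Var\sum_{j\notin\mathcal F}c_jf(Y_j)\le C\|c\|_\infty^2(p^{-4}+\ell^{8K}\bar T^2).
\]
Together with \eqref{rem} and Step 3, these bounds show that the conditional second moment of $\Rem$ is at most $C\rho_n^2$. Sum over the contrasts and apply Markov's inequality. The last assertion follows from Lemma \ref{lem.w}.
\end{proof}

The normal limit persists if we add to $\beta^*$ a vector $\beta''$ supported on $\mO$ with $\|X\beta''\|=o(\sigma)$. Indeed, this changes the law of $y$ by $o(1)$ in total variation and leaves the contrasts unchanged. When $\sigma$ is fixed and the sparse eigenvalue of order $a$ is bounded, such a vector accounts for all the leakage allowed by \eqref{leak}.

\subsection{Necessity of the leakage condition}
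Take $\tA=\{1\}$. Let $\mathcal P(\omega)$ consist of the models \eqref{model} with a Gaussian design as in Lemma \ref{lem.gauss} for $M_0=2$, with $\sigma\in[1/2,1]$, and with $\beta^*$ satisfying Assumption \ref{a3}.

\begin{thm}\label{thm.lower}
There is an absolute constant $c>0$ such that, for every sequence of profiles with $T\ge\sqrt n$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_{\mathcal P(\omega)}\mathbb P\big(|\hat\psi-\beta_1^*|\ge cT/n\big)\ge0.4 .
\]
\end{thm}

Thus root-$n$ inference over $\mathcal P(\omega)$ is impossible if $T/\sqrt n\to\infty$, and it is possible if $\ell^{4K+1}T/\sqrt n\to0$. The proof uses the duality between estimators and two-point bounds developed in \cite{DL,PW}. It combines this with hidden confounding of the kind used in \cite{CG}.

\begin{proof}
\emph{Step 1: duality.} Consider pairs of a positive measure $\pi$ and a signed measure $\nu$ on $[-\ell^4,\ell^4]$ with $\int d\pi/\omega\le1$ and $\int d|\nu|/\omega\le1$. They form a convex, weakly compact set. The objective in \eqref{T} is the maximum over this set of
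\[
\Big\{\int f^2\,(p\phi+\pi*\phi)\Big\}^{1/2}+\int\mu\,d\nu(\mu)-\int f\,(\nu*\phi).
\]
This expression is convex in $f$, and concave and continuous in $(\pi,\nu)$. By Ky Fan's minimax theorem, some pair makes it at least $T$ for every bounded $f$. Taking $f=0$, and then letting the scale of an arbitrary $f$ grow, yields
\begin{equation}\label{dual}
D:=\int\mu\,d\nu(\mu)\ge T,\qquad \int\frac{(\nu*\phi)^2}{p\phi+\pi*\phi}\le1 .
\end{equation}

\emph{Step 2: two priors.} Put $\pi'=(\pi+|\nu|)/100$ and $\delta=10^{-3}$. Draw independent pairs $(\vartheta_j,\eta_j)$, $2\le j\le p$, as follows. With probability $\pi'(\mathbb R)/p$ the index is marked, $\vartheta_j$ has law proportional to $\pi'$, and $\eta_j=\pm1$. Otherwise the pair is $(0,0)$. For a marked index, $\E(\eta_j\mid\vartheta_j)$ equals $0$ under the first prior and $\delta\,(d\nu/d\pi')(\vartheta_j)$ under the second.

Let $q_0$ and $q_1$ be the two densities of $(\vartheta_j,\eta_j)+N(0,I_2)$. Then
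\begin{align*}
q_0(x,u)&\ge(p\phi+\pi*\phi)(x)\,\phi(u)/(200p),\\
(q_1-q_0)(x,u)&=\delta p^{-1}(\nu*\phi)(x)\,\phi(u)e^{-1/2}\sinh u .
\end{align*}
By \eqref{dual}, $\chi^2(q_1,q_0)\le200\delta^2\sinh(1)/p$. The two product laws are therefore within $0.01$ in total variation.

\emph{Step 3: embedding in the regression model.} Put $(g_j,h_j)=(\vartheta_j,\eta_j)/(\sqrt n+\ell)$. Let $y,X_1,\zeta_2,\dots,\zeta_p$ be independent $N(0,I_n)$ vectors, and set
\[
X_j=g_jy+h_jX_1+\zeta_j,\qquad j\ge2 .
\]
Given $(g,h)$, Gaussian conditioning shows that \eqref{model} holds with
\[
\sigma^2=(1+\|g\|^2)^{-1},\qquad \beta^*_\mO=\sigma^2g,\qquad \beta_1^*=-\sigma^2g^Th .
\]
By Markov's inequality, the sum of $1/\omega(\vartheta_j)$ over marked indices is at most $1/e$ with probability at least $0.94$. On this event at most $k$ indices are marked, so $\|g\|^2+\|h\|^2=o(n^{-1/3})$ and $\|\Sigma-I\|=o(1)$. The independent component $\zeta_j$ ensures $(\Sigma^{-1})_{jj}\le1$ for $j\ge2$. Moreover $|\theta_j|\le|\vartheta_j|\le\ell^4$ and $\theta_j=\vartheta_j\{1+O(n^{-1/3})\}$, so $\omega(\theta_j)\ge\omega(\vartheta_j)/e$. The model then belongs to $\mathcal P(\omega)$.

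Let $Q=(y,X_1)/(\sqrt n+\ell)$. Its law is the same under both priors, and $\|Q\|\le1$ with probability tending to one. In that case $X_j$ can be generated by multiplying $(\vartheta_j,\eta_j)^T+N(0,I_2)$ by $Q$ and adding $N(0,I-QQ^T)$. The two laws of the data are thus within $0.01+o(1)$ in total variation.

Finally, $\sum_j\vartheta_j\eta_j$ has variance at most $k\ell^8=o(D^2)$. Its mean is $0$ under the first prior and $\delta D(p-1)/p$ under the second. So $n\beta_1^*/D$ tends in probability to $0$ and to $-\delta$, respectively. Take $c=\delta/3$, and let $\mathcal R$ be the supremum in the theorem for a given $\hat\psi$. The test $\hat\psi<-\delta D/(2n)$ has total error at most $2\mathcal R+0.12+o(1)$. Every test has total error at least $0.99-o(1)$, and the claim follows.
\end{proof}

\subsection{Thresholds for signal strength}
Let $L=\log n$ and
\[
p=n^{1+\alpha+o(1)},\qquad k=n^{1/2+b},\qquad A=\sqrt{2rL},
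\]
where $r>0$, $0<b<\min(\alpha,1/6)$ and $\kappa<1/6-b$ are fixed. We consider two profiles, each log-linear where it is not specified.
\begin{itemize}
\item The \emph{minimum-strength profile} equals $k$ for $|\mu|\ge A$ and $n^{1/2-\kappa}$ for $|\mu|\le A-1$.
\item The \emph{common-strength profile} equals $k$ for $\big||\mu|-A\big|\le1$ and $n^{1/3}$ for $\big||\mu|-A\big|\ge2$. It is a version of the rare and weak model of \cite{DJ}.
\end{itemize}
Define $r_0=(\sqrt\alpha+\sqrt b)^2$ and
\[
r_1=r_0\Big(1-\frac1{6+6r_0}\Big)^2,\qquad
r_2=\begin{cases}\alpha/2,&\alpha\le1/3,\\ \big(\sqrt{\alpha+1/3}-\sqrt{1/6}\big)^2,&\alpha>1/3.\end{cases}
\]

\begin{prop}\label{prop.explicit}
Each of the following holds for some $c>0$.
\begin{enumerate}
\item[(a)] For the minimum-strength profile with $r>r_1$, $T\le n^{1/2-c}$.
\item[(b)] For the common-strength profile with $r>r_2$, $T\le n^{1/2-c}$.
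\item[(c)] For either profile with $r<\alpha/2$, $T\ge n^{1/2+c}$.
\end{enumerate}
\end{prop}

The proof is in Appendix A.3. Theorem \ref{thm.normal} applies in cases (a) and (b), and Theorem \ref{thm.lower} in case (c). For $\alpha\le1/3$, the common-strength threshold is therefore exactly $r=\alpha/2$.

For comparison we record what selection can achieve. The argument is a standard one; see \cite{JJ}.

\begin{prop}\label{prop.select}
Let $X$ have independent standard normal entries and let $\sigma=1$. Let each $\beta_j^*$ independently equal $A/\sqrt n$ with probability $k/(2p)$, and zero otherwise. Any rule selecting at most $n$ variables misses, in expectation, at least
\[
n^{1/2+b-(\sqrt r-\sqrt\alpha)_+^2-o(1)}
\]
signals. If $r<\alpha$, the fraction missed tends to one in probability.
\end{prop}
\begin{proof}
Reveal $X$ and all coefficients except $\beta_j^*$. What remains is a test of $N(0,1)$ against $N(A\|X_j\|/\sqrt n,1)$. Outside an event of negligible probability, this mean is at most $A'=A(1+\ell/\sqrt n)$. Let $\pi_j$ be the probability of selecting $j$ when $\beta_j^*=0$. By the Neyman--Pearson lemma, the probability of a miss is at least $\Phi\{\Phi^{-1}(1-\pi_j)-A'\}$, up to a negligible term. This function of $\pi_j$ is convex and decreasing, and the $\pi_j$ average at most $2n/p$. The average miss probability is thus at least $\Phi\{\sqrt{2L}(\sqrt\alpha-\sqrt r+o(1))\}$, up to a negligible term. Both claims follow.
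\end{proof}

To miss no signal in expectation, as \eqref{leak} would demand here, one needs $\sqrt r\ge\sqrt\alpha+\sqrt{1/2+b}$. To miss only $\sqrt n$ signals, as in \cite{HOT}, one needs $r\ge r_0$. Our condition is always weaker, since $r_1<r_0$. For $p=n^{1.5}$ and $k=n^{0.6}$, the three values of $r$ are about $2.20$, $1.05$ and $0.88$.

Moreover, $r_2<\alpha$ always, and $r_1<\alpha$ when $b$ is small. In these ranges root-$n$ inference is possible although every rule selecting at most $n$ variables misses almost every signal.

The expanded model need not be supplied in advance.

\begin{coro}\label{coro}
Let the design be as in Lemma \ref{lem.gauss}, with $(\Sigma^{-1})_{jj}\le1$ for all $j$. Suppose that a bound $a=o(n/\log p)$ on the sparsity and a number $\bar\sigma\in[\sigma,C\sigma]$ are given. Let $r>r_1$. Among the nonzero coefficients, suppose that at most $n^{1/2+b}$ are smaller than $\sigma\ell^2/\sqrt n$ in absolute value, and at most $n^{1/2-\kappa}$ are smaller than $\sigma A/\sqrt n$. Then any fixed number of unit contrasts with supports of size $o(n)$ have root-$n$ consistent estimators with the Gaussian expansion of Theorem \ref{thm.normal}.
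\end{coro}

The proof is in Appendix A.4. It spends $o(n)$ observations on the choice of $\tA$.

\section{Discussion}
In the range studied here, the leakage index decides whether root-$n$ inference is possible, up to logarithmic factors. An expanded model is needed only to remove the large coefficients.

Several questions remain open. The restriction to $n^{2/3-\kappa}$ missed signals comes from \eqref{dist}, and we do not know whether it is intrinsic. For the minimum-strength profile, our closed-form bounds $\alpha/2$ and $r_1$ do not coincide. The profile must be specified in advance. Finally, $Z$ solves a convex problem with exponentially many constraints, and we make no claim that it can be computed in polynomial time.

\appendix
\section{Appendices}
\subsection{Proof of Lemma \ref{lem.gauss}}
We use two standard facts; see \cite{Ver}. First, the singular values of an $n\times q$ standard Gaussian matrix, $q\le n$, lie within $\sqrt q+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. Taking $q=\tilde a+s$ and $x=2\sqrt{s\ell}=o(\sqrt n)$, a union bound gives Assumption \ref{a1}. Second, and as a consequence, consider the Gram matrix of $n_*$ independent, identically distributed centered Gaussian vectors of dimension $2q\le 2s$ with bounded covariance. It lies within $C\sqrt{n_*q\ell}$ of its mean with probability at least $1-2p^{-3q}$.

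Let $\Omega$ be the $\mO\times\mO$ block of $\Sigma^{-1}$. Write $X_\mO=X_{\tA}\Gamma+\Xi$, where $\Xi$ is independent of $X_{\tA}$ and has rows $N(0,\Omega^{-1})$. Set $\bar Z=P_{\tA}^\perp\Xi\Omega$. In an orthonormal basis of the range of $P_{\tA}^\perp$, the pair $(\bar Z,P_{\tA}^\perp\Xi)$ has $n_*$ independent rows. So with probability tending to one, for all $|J|\le s$,
\[
\|\bar Z_J^TX_J-n_*I\|+\|\bar Z_J^T\bar Z_J-n_*\Omega_{JJ}\|\le C\sqrt{n_*|J|\ell}.
\]
Put $z_j=t\bar z_j/(\bar z_j^TX_j)$. Since $\Omega_{jj}\le1$,
\[
\|z_j\|\le\frac{(\sqrt{n_*}-\ell)(\sqrt{n_*}+C\sqrt\ell)}{n_*-C\sqrt{n_*\ell}}\le1 .
\]
The scaling factors are of order $n^{-1/2}$, and deleting the diagonal of a matrix at most doubles its norm. The remaining bounds of Assumption \ref{a2} follow. \qed

\subsection{Proof of Lemma \ref{lem.f}}
The objective in \eqref{T} is convex and invariant under $f(x)\mapsto-f(-x)$. So there is an odd $f_0$ with objective at most $\bar T$. Put
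\[
g(x)=\{f_0(x)-x\}\one\{|x|\le\ell^4\},\qquad f_1(x)=x+g(x),\qquad \eta=\bar T/\sqrt p .
\]
For $|\mu|\le\ell^4$ we have $\omega(\mu)\E_\mu g^2\le C\bar T^2$. This extends to all $\mu$, because beyond $\pm\ell^4$ the profile is constant and $\E_\mu g^2$ decreases. For $|\mu|\le3\ell^4/4$, the truncation changes the mean negligibly by the Cauchy--Schwarz inequality. Hence $\omega(\mu)|\E_\mu g|\le C\bar T$ there.

We now use Gaussian splitting, as in \cite{RY}. For $Y\sim N(\mu,1)$ and an independent $\xi\sim N(0,1)$, the variables $U=Y+\ell^{-2}\xi$ and $V=Y-\ell^2\xi$ are independent with mean $\mu$. Since $\omega(\mu+\ell^{-2}\xi)\ge\omega(\mu)e^{-|\xi|/\ell}$, averaging over $\xi$ gives
\begin{equation}\label{gU}
\begin{aligned}
\omega(\mu)\E_\mu g(U)^2&\le C\bar T^2&&\text{for all }\mu,\\
\omega(\mu)|\E_\mu g(U)|&\le C\bar T&&\text{for }|\mu|\le\ell^4/2 .
\end{aligned}
\end{equation}
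If $|\mu|\le1/\ell$, the density of $U$ is at most $e^2\phi(x)$ for $|x|\le\ell$, and at most $e^{-x^2/3}$ elsewhere. The integral of $g^2$ over any unit interval is at most $C\bar T^2$. Therefore
\begin{equation}\label{f1}
\E_\mu f_1(U)^2\le C\eta^2,\qquad|\mu|\le1/\ell .
\end{equation}

The function $\E_\mu f_1(U)$ is odd and entire, so it equals $\mu H(\mu)$ with $H$ entire. By \eqref{f1} and Cauchy--Schwarz, each fixed Taylor coefficient of $H$ at zero is $O(\eta)$. Let $Q$ be the Taylor polynomial of degree $K-1$ of $1/(1-H)$. The coefficients of $Q-1$ are $O(\eta)$. Set
\[
q(v)=\E\,Q\big(v+\mathrm i\sqrt{1+\ell^4}\,\zeta\big),\quad\zeta\sim N(0,1),\qquad \chi(v)=q(v)\one\{|v|\le\ell^4/4\}.
\]
Then $\E_\mu q(V)=Q(\mu)$. Also $|q(v)-1|\le C\eta\ell^{4K}\le C$ for $|v|\le\ell^4/4$. Define $f$ by averaging over $\xi$:
\[
f(Y)=\E\{U+g(U)\chi(V)\mid Y\}.
\]
By independence, $F(\mu)=\mu+\E_\mu g(U)\,\E_\mu\chi(V)$.

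The bias bound in (i) follows from \eqref{gU}, because $\chi$ is bounded and $\E_\mu|\chi(V)|$ is negligible for $|\mu|>\ell^4/2$. The variance bound follows from \eqref{gU}, Jensen's inequality and $\bar T^2\ge k$. For (ii), write
\[
U+g(U)\chi(V)=f_1(U)\chi(V)+U\{1-\chi(V)\}
\]
and use \eqref{f1} together with the bound on $q-1$.

For (iii), note that $\E_\mu g(U)=-\mu\{1-H(\mu)\}$. Each fixed derivative of $\E_\mu\chi(V)-Q(\mu)$ at zero is negligible, being a Gaussian tail integral of a polynomial. Since $\mu-\mu(1-H)Q=O(\mu^{K+1})$, the derivatives $F^{(i)}(0)$ with $i<K$ are negligible. By (ii), $|F^{(K)}(\mu)|\le(K!\,\E_\mu f^2)^{1/2}\le C$ for $|\mu|\le1/\ell$. Taylor's theorem gives (iii). \qed

\subsection{Proof of Proposition \ref{prop.explicit}}
Oscillating and polynomial estimators of signal counts were used in \cite{Jin,WY}. The constructions below are of the same general kind.

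\emph{Part (a).} Put
\[
x_0=\sqrt{\alpha/2},\quad x_1=\sqrt{2b},\quad u=\sqrt{6r_0},\quad \delta=\frac u{x_0+x_1},\quad \Lambda_*=\frac1{\delta^2\sinh u}.
\]
Note that $2x_0+x_1=\sqrt{2r_0}$. For $0<\Lambda<\Lambda_*$ and real $\tau$, let
\[
H(z)=-\tau z+\Lambda\{\sinh\delta(z-x_0)+\sinh\delta x_0\}.
\]
We claim that $\Lambda$ and $\tau$ can be chosen so that
\begin{equation}\label{choice}
H(x_0)<-\alpha,\qquad -x_1\sqrt{2r}+x_1^2/2+H(-x_1)<-b .
\end{equation}
Eliminating $\tau$, this is possible exactly when $\sqrt{2r}>\sqrt{2r_0}-\Lambda G$, where
\[
G=\frac1{x_1}\Big(\sinh u-\frac{\sinh\varsigma u}{\varsigma}\Big),\qquad \varsigma=\frac{x_0}{x_0+x_1}.
\]
Comparing power series gives $G\ge(1-\varsigma^2)(\sinh u-u)/x_1$. Since $\sinh u\ge u+u^3/6$,
\[
\Lambda_*G\ge\sqrt{2r_0}\,\frac{1-u/\sinh u}{u^2}\ge\frac{\sqrt{2r_0}}{6+u^2}.
\]
As $r>r_1$, the claim holds with $\Lambda$ close to $\Lambda_*$.

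Expand $e^{LH(z)+L\tau z}=\sum_{j\in\mathbb Z}h_je^{j\delta z}$ as a Laurent series in $e^{\delta z}$. The coefficients are real, decay faster than exponentially, and sum to one. Define the bounded function
\[
\varphi(v)=\sum_jh_j\one\{v>\tau\sqrt L-j\delta/\sqrt L\},
\]
a signed mixture of selection rules. For $\operatorname{Re}z>0$,
\begin{equation}\label{laplace}
\int e^{-\sqrt Lzv}\varphi(v)\,dv=\frac{e^{LH(z)}}{\sqrt Lz}.
\end{equation}
For $\operatorname{Re}z<0$, the same formula holds with $\varphi-1$ in place of $\varphi$. Furthermore,
\begin{equation}\label{reH}
\operatorname{Re}H(x+\mathrm iy)=H(x)+\Lambda(1-\cos\delta y)\sinh\delta(x_0-x).
\end{equation}

We first bound second moments. Apply Plancherel's identity to \eqref{laplace} on the line $\operatorname{Re}z=x>0$. This gives
\[
\E_\mu\{Y\varphi(Y)\}^2\le\frac{\sup_ye^{2L\operatorname{Re}H(x+\mathrm iy)}}{2x\sqrt L}\ \sup_v\big\{v^2\phi(v-\mu)e^{2x\sqrt Lv}\big\}.
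\]
For $\mu=0$ take $x=x_0$. The bound is $n^{\alpha+2H(x_0)+o(1)}$, which is at most $n^{-\alpha-c}$ by \eqref{choice}. For $|\mu|\le\ell^4$ take $x=\ell^{-5}$. The bound is then at most $n^{1/3+o(1)}$, because
\[
4\Lambda\sinh\delta x_0\le4x_0(x_0+x_1)/u^2\le1/3 .
\]

Next let $D(\mu)=\E_\mu\varphi$. Laplace inversion gives
\[
D(\mu)-\one\{x<0\}=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=x}e^{\sqrt Lz\mu+Lz^2/2+LH(z)}\frac{dz}z .
\]
For $-x_1\le x\le x_0$, the last term in \eqref{reH} is at most $(\Lambda/\Lambda_*)y^2/2$. If also $|x|\ge\ell^{-5}$, we obtain
\[
|D(\mu)-\one\{x<0\}|+|D'(\mu)|\le n^{x\mu/\sqrt L+x^2/2+H(x)+o(1)} .
\]
We use this three times.
\begin{itemize}
\item With $x=-x_1$ and \eqref{choice}, $|D-1|+|D'|\le n^{-b-c}$ for $\mu\ge A-1$.
\item With $x=x_0$, $|D|+|D'|\le n^{-b-c}$ for $\mu\le1-A$. Here we use $\sqrt{2r}>x_0$ and $H(x_0)<-\alpha<-b$.
\item With $x=\ell^{-5}$, $|D|+|D'|\le n^{o(1)}$ for $|\mu|\le\ell^4$.
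\end{itemize}
Take $f(v)=v\{\varphi(v)+\varphi(-v)\}$. By Stein's identity,
\[
\E_\mu f=\mu\{D(\mu)+D(-\mu)\}+D'(\mu)-D'(-\mu).
\]
Since $b<1/6$, the preceding bounds make the objective in \eqref{T} at most $n^{1/2-c}$ for some $c>0$. Truncating $f$ sufficiently far out makes it bounded and changes the objective arbitrarily little.

\emph{Part (b).} The condition $r>r_2$ means that some $x\in(0,6^{-1/2})$ satisfies
\[
(\sqrt r+x)^2-2x^2>\alpha .
\]
In particular $2r>\alpha$. Put $l=\log L$. Split $Y$ into the independent variables $U=Y+\xi/l$ and $V=Y-l\xi$. Let $\tau=A+x\sqrt{2L}$ and $D(\mu)=\mathbb P_\mu(U>\tau)$.

The function $D$ is entire. We have $1-\Phi(z)\sim\phi(z)/z$ as $z\to\infty$ with $|\arg z|\le\pi/8$. So $|D|=n^{-x^2+o(1)}$ on the complex disc of radius $\sqrt L/l$ about $A$. Let $Q$ be the Taylor polynomial of $\mu/D(\mu)$ at $A$, of degree $N=\lceil4L/l\rceil$. By Cauchy's estimate, its $i$th coefficient is at most $n^{x^2+o(1)}(l/\sqrt L)^i$, and
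\[
|D(\mu)Q(\mu)-\mu|\le n^{x^2+o(1)}(2l/\sqrt L)^N\le n^{-1},\qquad |\mu-A|\le2 .
\]
Let $q(v)=\E\,Q(v+\mathrm i\sqrt{1+l^2}\,\zeta)$, so that $\E_\mu q(V)=Q(\mu)$. Since $\E|\zeta|^i\le L^{i/2}$ for $i\le2N$, we have
\[
|q(v)|\le n^{x^2+o(1)}(Cl^3)^N=n^{x^2+o(1)},\qquad |v|\le l^2\sqrt L .
\]
The same bound holds for $\{\E_\mu q(V)^2\}^{1/2}$ when $|\mu-A|\le2$. Define
\[
f_+(Y)=\E\big[q(V)\one\{U>\tau,\ |V|\le l^2\sqrt L\}\mid Y\big],\qquad f(v)=f_+(v)-f_+(-v).
\]

Then $|f|\le n^{x^2+o(1)}$. As $x^2<1/6$, this bounds $k\,\E_\mu f^2$ by $n^{1-c}$. It also bounds the bias term of \eqref{T} by $n^{1/2-c}$ wherever $\omega=n^{1/3}$. Next,
\[
p\,\E_0f^2\le n^{1+\alpha+2x^2+o(1)}D(0)=n^{1+\alpha+2x^2-(\sqrt r+x)^2+o(1)}\le n^{1-c}.
\]
Finally let $|\mu-A|\le2$. The truncation of $V$ is then negligible by Cauchy--Schwarz, so
\[
|\E_\mu f-\mu|\le2/n+n^{x^2+o(1)}D(-\mu)\le2/n+n^{-4r}\le n^{-b-c}.
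\]
Negative $\mu$ are symmetric. This proves (b).

\emph{Part (c).} By Cauchy--Schwarz, $|\E_Af|\le e^{A^2/2}(\E_0f^2)^{1/2}$. The objective in \eqref{T} is therefore at least
\[
\sqrt p\,n^{-r}|\E_Af|+k|\E_Af-A|\ge A\min(\sqrt p\,n^{-r},k).
\]
This exceeds $n^{1/2+c}$ when $r<\alpha/2$. \qed

\subsection{Proof of Corollary \ref{coro}}
Set aside $n_0=\lceil\max(\sqrt{na\ell},n/\ell)\rceil=o(n)$ rows. On these rows, let $\hat J$ minimize $\|P_J^\perp y\|^2+16\bar\sigma^2\ell|J|$ over $|J|\le a$.

With probability tending to one, two events occur. Since $a\ell=o(n_0)$, the sparse eigenvalues of order $2a$ of these rows are bounded below. By a chi-squared tail bound and a union bound, for every $J$ both $\|(P_{\mA\cup J}-P_J)\epsilon\|^2$ and $\|(P_{\mA\cup J}-P_\mA)\epsilon\|^2$ are at most $8\sigma^2\ell|\mA\triangle J|$.

Comparing the criterion at $\hat J$ and at $\mA$ gives
\[
\tfrac12\|P_{\hat J}^\perp X\beta^*\|^2\le16\sigma^2\ell|\mA\triangle\hat J|+16\bar\sigma^2\ell(|\mA|-|\hat J|)\le32\bar\sigma^2\ell|\mA\setminus\hat J| .
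\]
Thus $W=\sum_{j\notin\hat J}n\beta_j^{*2}/\sigma^2$ is at most $C\ell^2|\mA\setminus\hat J|$. By hypothesis, $|\mA\setminus\hat J|\le n^{1/2+b}+W/\ell^4$. Hence $|\mA\setminus\hat J|\le2n^{1/2+b}$ and $W\le C\ell^2n^{1/2+b}$.

Let $\tA$ be the union of $\hat J$ and the supports of the contrasts. We work with the remaining rows, for which $n_*=n\{1-o(1)\}$. Choose $r'<r$, $b'>b$ and $\kappa'<\kappa$ so close to $r$, $b$ and $\kappa$ that Proposition \ref{prop.explicit}(a) still applies. For the corresponding minimum-strength profile,
\[
\sum_{j\in\mD}1/\omega(\theta_j)\le C(n^{b-b'}+n^{\kappa'-\kappa})\to0 .
\]
So Assumption \ref{a3} holds. Lemma \ref{lem.gauss} and Theorem \ref{thm.normal}, applied conditionally on the first $n_0$ rows, complete the proof. \qed

\end{document}
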